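# What Do Heavy Tails Cost on a Finite Dataset? Oracle Complexity under a Pointwise Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

On a heavy-tailed dataset of size $N$, the complexity bound of SGD contains the factor $N^{2/\alpha-1}$. We ask whether every algorithm must pay this factor. We consider first-order minimization of the empirical risk over a bounded convex set, in unrestricted dimension. The only noise assumption is that, at each point, the component gradients have a bounded empirical moment of order $\alpha\in[1,2)$.

The answer depends on where convexity is assumed. If only the average loss is convex, the factor is unavoidable: after a constant number of epochs, SGD is minimax optimal, and the error after $E$ epochs decays as $E^{-1/2}$. If each loss is convex, the minimax error decays as $E^{-1/2-1/\alpha}$. We prove this up to absolute constants for $E$ between a constant and order $N^{\alpha(2-\alpha)/(2\alpha+4)}$. For longer runs we reduce the factor to $N^{(2/\alpha-1)\cdot 2/(\alpha+2)}$, without a matching lower bound. The method clips the subgradients of a surrogate and restores the removed part by variance reduction. It needs neither smoothness nor per-sample Lipschitz constants.

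## 1. Introduction

Given data $\xi_1,\dots,\xi_N$ and losses $f_i=f(\cdot,\xi_i)$, training solves

$$\min_{x\in\mathcal X}\ F_N(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $\mathcal X$ has diameter at most $\Delta$. The usual model of heavy-tailed gradients bounds one moment of order $\alpha<2$ at every point. For problem (1) it reads

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)\|^\alpha\le\sigma^\alpha\qquad\text{for all }x\in\mathcal X.\tag{2}$$

For a stream of fresh samples, the optimal error after $T$ queries is of order $\sigma\Delta T^{-(1-1/\alpha)}$, and clipped SGD attains it (Nemirovski & Yudin, 1983; Vural et al., 2022).

Shestakov, Takáč and Gorbunov (2026) pointed out that this theory does not describe a fixed dataset, on which all moments are finite. They showed that heavy tails reappear through the dataset size: the empirical second moment grows as $N^{2/\alpha-1}$, and so does the noise term in the guarantee of SGD. For smooth losses, they then compared upper bounds for SGD and clipped SGD across different ratios of $T$ to $N$.

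A comparison of upper bounds leaves open how hard the problem itself is. Once $T>N$, an algorithm can return to individual samples and treat outliers separately. It may therefore be able to avoid the growth with $N$.

To measure progress, let

$$\varepsilon_N:=\sigma\Delta N^{1/\alpha-1}$$

be the accuracy that both methods guarantee after one epoch. After $E=T/N$ epochs, the streaming bound for clipped SGD is $\varepsilon_NE^{-(1-1/\alpha)}$, and the bound for tuned SGD is $\varepsilon_NE^{-1/2}$.

The obstacle to doing better is that (2) does not single out a fixed set of outliers. Every component may have a huge gradient somewhere, and the large components may change from one iterate to the next. We show that this obstacle cannot be overcome when only $F_N$ is convex, and that it can when the $f_i$ are convex.

### 1.1. Contributions

- **Optimality of SGD for a convex average.** Under (2), with $F_N$ convex and $\varepsilon\le\varepsilon_N/40$, the oracle complexity is $\Theta(N^{2/\alpha-1}\sigma^2\Delta^2/\varepsilon^2)$. No clipping rule, sampling scheme or variance reduction improves it.

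- **A polynomially faster method for convex losses.** If each $f_i$ is convex, $O(E)$ epochs suffice in expectation for expected error
$$\varepsilon_N\Big(E^{-\frac12-\frac1\alpha}+N^{-\frac{2-\alpha}{2(2+\alpha)}}E^{-\frac12}\Big),\qquad E\ge1.$$
The first term decays faster than $1/E$, although the problem is neither smooth nor strongly convex.

- **A matching lower bound for the first term.** No randomized algorithm improves the first term. This determines the complexity, without logarithmic factors, whenever that term dominates. In the same range we also determine the complexity when $F_N$ is smooth.

All results concern the optimization error in (1). The lower bounds require sufficiently large dimension.

## 2. Related work

**Gradient clipping under heavy-tailed noise.** Guarantees and lower bounds under moment conditions were developed by Nemirovski & Yudin (1983), J. Zhang et al. (2020), Vural et al. (2022) and Sadiev et al. (2023). Nekrasova et al. (2026) extend them to a weak-$L^\alpha$ condition. These results use fresh samples and do not let the algorithm choose a component.

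For finite sums, the closest work is Shestakov et al. (2026). They assume a common smoothness constant for all components, which we do not, so our lower bounds do not apply to their class. Gao et al. (2026) study epoch-wise incremental methods under heavy-tailed noise.

**Finite-sum minimization and importance sampling.** Woodworth & Srebro (2016) gave tight bounds for components with a common Lipschitz or smoothness constant. Known unequal constants can be exploited by importance sampling (Zhao & Zhang, 2015). Adaptive schemes either use available bounds on the gradient norms (Stich et al., 2017) or compete with the best fixed sampling distribution (Borsos et al., 2018). Under (2), all Lipschitz constants can be of the largest possible order $\sigma N^{1/\alpha}$, so they need not identify the outliers (Remark B.2).

**Ball acceleration and the origin of our tools.** Carmon et al. (2021) showed that minimizing a *maximum* of many Lipschitz convex losses takes $\widetilde\Theta(\varepsilon^{-2/3})$ passes. Our exponent for sums agrees with theirs at $\alpha=1$. We borrow two ideas from that paper. One is to spend a pass on each small ball visited by an accelerated method. The other is to hide the links of a randomly rotated chain in random components.

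Our inner loop combines SVRG (Johnson & Zhang, 2013), the variance cancellation of Katyusha (Allen-Zhu, 2018) and gradient sliding (Lan, 2016). Shortening a block is related to momentum damping (Carmon et al., 2022). The midpoint update is Krasnosel'skii–Mann averaging, also used in Lookahead (M. Zhang et al., 2019). The subroutine in Lemma A.2 is the primal–dual conditional gradient scheme (Bach, 2015). What makes these tools applicable under (2) is the surrogate of Section 3.3.

## 3. Main results

**Notation.** Norms are Euclidean, and $\mathrm{clip}_b(g)$ is the projection of $g$ onto the centered ball of radius $b$. We write
$$\rho:=\frac{\varepsilon_N}{\varepsilon},\qquad \theta:=\frac{2\alpha}{\alpha+2}\in\Big[\frac23,1\Big).$$
The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

The functions $f_i:\mathbb R^d\to\mathbb R$ are locally Lipschitz. A query $(i,x)\in[N]\times\mathcal X$ returns $f_i(x)$ and a fixed Clarke subgradient $\nabla f_i(x)$. Algorithms may be randomized, and they know $\mathcal X,N,\alpha,\sigma,\Delta$.

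The *complexity* of a class is the least number of queries that suffices, on every instance in every dimension, to find an $\varepsilon$-minimizer of (1) with probability at least $1/2$.

**Assumptions.**

**Assumption 3.1** (Compact set). *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $\Delta$.*

**Assumption 3.2** (Heavy-tailed gradients). *Inequality (2) holds for some $\alpha\in[1,2)$.*

When the average subgradient has norm $O(\sigma)$, this is equivalent up to constants to a bound on the centered moment. We distinguish two forms of convexity, of which the second is stronger.

**Assumption 3.3** (Convex average). *The function $F_N$ is convex, and $\frac1N\sum_i\nabla f_i(x)\in\partial F_N(x)$ for all $x\in\mathcal X$.*

**Assumption 3.4** (Convex losses). *Every $f_i$ is convex.*

### 3.1. Complexity for a convex average

The classical analysis of SGD uses only Assumption 3.3. In that class its dependence on $N$ is exact.

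**Theorem 3.1.** *Under Assumptions 3.1–3.3, for all $N\ge1$ and $\rho\ge40$, the complexity is*
$$\Theta(N\rho^2)=\Theta\Big(N^{\frac2\alpha-1}\frac{\sigma^2\Delta^2}{\varepsilon^2}\Big).$$
*It is attained by projected SGD without clipping.*

Thus the growth found by Shestakov et al. in an upper bound is a real obstruction in this class. Any improvement has to use more structure.

### 3.2. Complexity for convex losses

**Theorem 3.2.** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $\rho\ge1$. There is an algorithm whose output satisfies $\mathbb E F_N(x^{\rm out})-\min_{\mathcal X}F_N\le\varepsilon$ and whose expected number of queries is*
$$O\big(N\rho^{\theta}+N^{\theta}\rho^2\big).\tag{3}$$

Each term lowers one exponent in the SGD bound $N\rho^2$. The second term equals
$$N^{\left(\frac2\alpha-1\right)\frac{2}{\alpha+2}}\,\frac{\sigma^2\Delta^2}{\varepsilon^2},$$
so the gain persists as $\varepsilon\to0$. The first term cannot be improved.

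**Theorem 3.3.** *Under Assumptions 3.1, 3.2 and 3.4, for all $N\ge1$ and $\rho\ge32$, the complexity is $\Omega(N\rho^\theta)$. If $F_N$ is also required to be $L$-smooth, with $L\Delta^2\ge256\,\varepsilon$, the complexity is*
$$\Omega\Big(N\min\big\{\rho^\theta,\ \sqrt{L\Delta^2/\varepsilon}\big\}\Big).$$

The first term of (3) dominates exactly when $\rho\le N^{(2-\alpha)/4}$. For smooth $F_N$, accelerated gradient descent needs $O(N\sqrt{L\Delta^2/\varepsilon})$ queries (Nesterov, 2018). These facts give the following result.

**Corollary 3.4.** *Under Assumptions 3.1, 3.2 and 3.4, for $32\le\rho\le N^{(2-\alpha)/4}$, the complexity is*
$$\Theta\Big(N^{\frac{4-\alpha}{\alpha+2}}\Big(\frac{\sigma\Delta}{\varepsilon}\Big)^{\frac{2\alpha}{\alpha+2}}\Big).$$
*If in addition $F_N$ is $L$-smooth and $L\Delta^2\ge256\,\varepsilon$, it is $\Theta\big(N\min\{\rho^\theta,\sqrt{L\Delta^2/\varepsilon}\}\big)$.*

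For example, take $\alpha=1$ and let $\rho$ be in this range. Improving the one-epoch accuracy by a factor $\rho$ takes order $\rho^2$ epochs when only the average is convex. It takes order $\rho^{2/3}$ epochs when the losses are convex.

### 3.3. The method

We rescale the domain by $\Delta$ and the losses by $N\varepsilon_N$. The problem becomes minimization of $\Phi=\sum_i\phi_i$ to accuracy $1/\rho$, where

$$\operatorname{diam}\mathcal X\le1,\qquad\sum_{i=1}^N\|\nabla\phi_i(x)\|^\alpha\le1\quad\text{for all }x\in\mathcal X.\tag{4}$$

We use this normalization from now on. The method runs in phases. A phase with accuracy parameter $\nu\le1/32$ uses

$$M=\min\Big\{\nu^{-\frac{4\alpha}{4-\alpha^2}},\,N^{\frac{\alpha}{\alpha+2}}\Big\},\quad B=M^{\frac2\alpha-1},\quad K=\frac1{B\nu^2},\quad\gamma=\frac1{16\nu NK},$$

$$b=M^{-1/\alpha},\qquad c=bK^{\frac1{2-\alpha}},\qquad\Lambda=\nu K^2,\qquad r=\frac c\Lambda .$$

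Here $K$ is the number of epochs up to a constant, and $b$ is the clipping level. By (4), at most $M$ gradients have norm above $b$ at any one point.

**The surrogate.** Let $\kappa(v)=b\|v\|+\frac\Lambda2\|v\|^2$ for $\|v\|\le r$, and $\kappa(v)=+\infty$ otherwise. Let $\Psi$ be its convex conjugate. Define

$$\widetilde\phi_i(x)=\min_{y\in\mathcal X}\{\phi_i(y)+\kappa(x-y)\},\qquad\widetilde\Phi=\sum_i\widetilde\phi_i .$$

The three parts of $\kappa$ have separate roles:

- The linear term leaves $\phi_i$ unchanged wherever its gradient would not be clipped.
- The quadratic term controls the part removed by clipping, $h(g):=g-\mathrm{clip}_b(g)$.
- The radius $r$ limits the bias caused by the largest gradients.

A *cut* of $\phi_i$ is an affine function $\ell$ with $\ell\le\phi_i$ on $\mathcal X$. If its slope is $g$, we write $\widetilde\ell:=\ell-\Psi(g)$.

Lemma A.2 gives a deterministic routine $\mathrm{Cut}_i(x,\eta)$ that returns a cut with $\widetilde\ell(x)\ge\widetilde\phi_i(x)-\eta$. The routine uses a single query unless $\|\nabla\phi_i(x)\|>b$.

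---

**Algorithm 1** (one phase)

**Input:** $x\in\mathcal X$ and $\nu$. Set $z=x$ and $A=\gamma NK$.

Repeat the following *block* until $T_\nu=\lceil16NK\rceil$ inner steps have been made in total. Then return $x$.

1. Set $y=x+(z-x)/K$. Query all components at $x$ and at $y$, and let
$$W=\{i:\max(\|\nabla\phi_i(x)\|,\|\nabla\phi_i(y)\|)>c/8\}.$$
Put $\eta_i=\nu/(KM)$ for $i\notin W$, and $\eta_i=\nu/(K|W|)$ for $i\in W$.

2. For $i\notin W$, let $g_i'$ be the slope of $\mathrm{Cut}_i(x,\eta_i)$. Set $u_1=z$.

3. For $t=1,2,\dots$, make an *inner step*. Set $q_t=x+(u_t-x)/K$. Independently draw $j$ uniformly from $[N]$ and $\omega_i\sim\mathrm{Bernoulli}(B/N)$ for $i\in W$. Write $g_i$ for the slope of $\mathrm{Cut}_i(q_t,\eta_i)$, computed only when needed. Set
$$G_t=\sum_{i\notin W}h(g_i')+N\big(g_j-h(g_j')\big)\mathbf 1_{\{j\notin W\}}+\frac NB\sum_{i\in W}\omega_ig_i,$$
$$u_{t+1}=\mathrm{proj}_{\mathcal X}(u_t-\gamma G_t).$$
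End the block if $t=N$, if $\|u_{t+1}-z\|>Kr/8$, or if the step budget is exhausted. Let $n$ be the number of steps in the block.

4. Update
$$x\leftarrow\frac{(A-n\gamma(K-1))x+\gamma K\sum_{t\le n}q_t}{A+n\gamma},\qquad A\leftarrow A+n\gamma,\qquad z\leftarrow\frac{z+u_{n+1}}2 .$$

---

All points $q_t$ of a block lie in a small ball around $y$. The gradient of an original loss can jump by a large factor inside this ball. For the surrogate, however, one pass at $y$ finds every component whose slope can exceed $b+c$ there (Lemma A.3). This is how convexity of the individual losses makes a changing set of outliers tractable.

The proofs are in Appendices A and B.

## 4. Conclusion

Under a pointwise moment bound, the factor $N^{2/\alpha-1}$ is the exact cost of heavy tails when only the empirical risk is convex. Convexity of the individual losses lowers this cost polynomially. For up to order $N^{\alpha(2-\alpha)/(2\alpha+4)}$ epochs, it changes the optimal decay from $E^{-1/2}$ to $E^{-1/2-1/\alpha}$.

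Beyond that range we do not determine the complexity for convex losses. There is a gap between (3) and the lower bound $\Omega(N\rho^\theta+\sigma^2\Delta^2/\varepsilon^2)$, whose second term is the classical bound for identical components. Our bounds also count only oracle queries. The auxiliary computations include convex programs over $\mathcal X$, and the method needs $\alpha$ and $\sigma$.

## A. Upper bounds

We use the standard guarantee for projected SGD. On a set of diameter at most one, with unbiased subgradients of second moment at most $V$, the average of $T$ iterates with step size $1/\sqrt{VT}$ has expected error at most $\sqrt{V/T}$.

By (4), the uniform estimator $N\nabla\phi_j$ has $V\le N$. Hence SGD has expected error at most
$$\sqrt{N/T}.\tag{5}$$
Together with Markov's inequality, this proves the upper bound in Theorem 3.1.

For the rest of this appendix the $\phi_i$ are convex. The parameters satisfy

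$$K=\max\{\nu^{-\theta},\,N^{\theta-1}\nu^{-2}\}\ge8,\qquad1\le B\le M,\qquad BM^2\le N,\tag{6}$$

$$b^{2-\alpha}=\frac1B,\qquad c^{2-\alpha}=\nu^2K^2,\qquad c\ge8b,\qquad c^{-\alpha}\le M^{1-\alpha/2}\le K.\tag{7}$$

All of these follow directly from the definitions except the last chain. For it, note that $M^{1-\alpha/2}\le\nu^{-\theta}\le K$. Hence $c^{-\alpha}=MK^{-\alpha/(2-\alpha)}\le M^{1-\alpha/2}$.

### A.1. Auxiliary lemmas

Put $a=\|h(g)\|=(\|g\|-b)_+$. A one-dimensional maximization gives

$$\Psi(g)=\begin{cases}a^2/(2\Lambda),&a\le c,\\ ra-cr/2,&a\ge c.\end{cases}\tag{8}$$

**Lemma A.1.** *Each $\widetilde\phi_i$ is convex and lower semicontinuous on $\mathcal X$. Every cut of $\phi_i$ satisfies $\widetilde\ell\le\widetilde\phi_i$ on $\mathcal X$. Moreover, $\Phi-\nu\le\widetilde\Phi\le\Phi$ on $\mathcal X$.*

*Proof.* The first claim holds for any partial minimum of a jointly convex, lower semicontinuous function over a compact convex set.

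If $\ell$ has slope $g$, then for every $y\in\mathcal X$,
$$\phi_i(y)+\kappa(x-y)\ge\ell(x)-\langle g,x-y\rangle+\kappa(x-y)\ge\widetilde\ell(x).$$
This proves the second claim.

Taking $y=x$ gives $\widetilde\phi_i\le\phi_i$. The tangent cut at $x$ gives $\widetilde\phi_i(x)\ge\phi_i(x)-\Psi(\nabla\phi_i(x))$. By (7) and (8),
$$\Psi(g)\le\frac{\min\{\|g\|^2,\,c\|g\|\}}{\Lambda}\le\frac{c^{2-\alpha}\|g\|^\alpha}{\Lambda}=\nu\|g\|^\alpha .$$
Summing over $i$ and using (4) completes the proof. ∎

**Lemma A.2.** *For $x\in\mathcal X$ and $\eta>0$, a deterministic routine $\mathrm{Cut}_i(x,\eta)$ returns a cut $\ell$, with slope $g$, such that*
$$\widetilde\ell(x)\ge\widetilde\phi_i(x)-\eta,\qquad\|g\|\le\|\nabla\phi_i(x)\|.$$
*If $\|\nabla\phi_i(x)\|\le b$, it uses one query and $\widetilde\ell(x)=\widetilde\phi_i(x)$. Otherwise it uses at most $1+\lceil8/(\Lambda\eta)\rceil$ queries.*

*Proof.* Let $\ell_0$ be the tangent cut at $x$, with slope $g_0$. If $\|g_0\|\le b$, then $\Psi(g_0)=0$, and we return $\ell_0$.

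Otherwise set $\bar\ell_0=\ell_0$. For $k\ge0$, let $y_{k+1}$ minimize $\bar\ell_k(y)+\kappa(x-y)$ over $\mathcal X$, and let $m_k$ be the minimum value. For $k\ge1$, let $\ell_k$ be the tangent cut at $y_k$, and set
$$\bar\ell_k=(1-\beta_k)\bar\ell_{k-1}+\beta_k\ell_k,\qquad\beta_k=\frac2{k+1}.$$
All slopes have norm at most one by (4), and $\kappa$ is $\Lambda$-strongly convex. So for $y\in\mathcal X$,
$$\begin{aligned}\bar\ell_k(y)+\kappa(x-y)&\ge m_{k-1}+\tfrac\Lambda2\|y-y_k\|^2+\beta_k(\ell_k-\bar\ell_{k-1})(y_k)-2\beta_k\|y-y_k\|\\&\ge m_{k-1}+\beta_k\big(\widetilde\phi_i(x)-m_{k-1}\big)-2\beta_k^2/\Lambda .\end{aligned}$$
The second line uses $\ell_k(y_k)+\kappa(x-y_k)\ge\widetilde\phi_i(x)$. By induction,
$$\widetilde\phi_i(x)-m_k\le\frac{8}{\Lambda(k+1)}\qquad(k\ge1).$$

Stop at $k=\lceil8/(\Lambda\eta)\rceil$, and write $y^+=y_{k+1}$. The function $\kappa(x-\cdot)$ is continuous at the point $x\in\mathcal X$, so the subdifferential sum rule applies. It gives $g\in\partial\kappa(x-y^+)$ with $\langle\nabla\bar\ell_k-g,\,y-y^+\rangle\ge0$ for all $y\in\mathcal X$.

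Therefore $\ell(y):=\bar\ell_k(y^+)+\langle g,y-y^+\rangle$ is a cut. The Fenchel equality gives $\widetilde\ell(x)=m_k\ge\widetilde\phi_i(x)-\eta$.

Return $\ell$ if $\widetilde\ell(x)\ge\widetilde\ell_0(x)$, and return $\ell_0$ otherwise. In the first case, $\ell(x)\le\ell_0(x)$ implies $\Psi(g)\le\Psi(g_0)$. Since $\|g_0\|>b$, formula (8) gives $\|g\|\le\|g_0\|$. ∎

**Lemma A.3.** *Let $q,y\in\mathcal X$ satisfy $\|q-y\|\le r/8$ and $\|\nabla\phi_i(y)\|\le c/8$. If a cut of $\phi_i$ with slope $g$ satisfies $\widetilde\ell(q)\ge\widetilde\phi_i(q)-cr/64$, then $\|h(g)\|\le c$.*

*Proof.* Let $\ell_0$ be the tangent cut at $y$, with slope $g_0$. We have $\widetilde\ell(q)\ge\widetilde\ell_0(q)-cr/64$ and $\ell(y)\le\ell_0(y)$. Therefore
$$\Psi(g)\le\Psi(g_0)+\frac{cr}{64}+\frac r8\|g-g_0\|.$$
Suppose that $a=\|h(g)\|\ge c$. By (8), the left side is at least $ra/2$. Since $b\le c/8$, the right side is at most
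$$\frac{cr}{128}+\frac{cr}{64}+\frac r8\Big(a+\frac c4\Big)\le\frac{23}{128}\,ra .$$
This is a contradiction. ∎

**Lemma A.4.** *Let $\ell,\ell'$ be cuts of $\phi_i$ whose slopes satisfy $\|h(g)\|,\|h(g')\|\le c$. If $x\in\mathcal X$ and $\widetilde\ell'(x)\ge\widetilde\phi_i(x)-\eta$, then*
$$\widetilde\phi_i(x)-\widetilde\ell(x)\ge\frac{\|h(g)-h(g')\|^2}{4\Lambda}-\eta .$$

*Proof.* On the ball of radius $b+c$, the function $\Psi$ agrees with $\Psi_0=\|h\|^2/(2\Lambda)$. The latter is convex on $\mathbb R^d$, and its gradient $h/\Lambda$ is $1/\Lambda$-Lipschitz. Hence
$$\Psi_0(v)\ge\Psi_0(w)+\langle\nabla\Psi_0(w),v-w\rangle+\frac{\|h(v)-h(w)\|^2}{2\Lambda}.$$
Take $w=(g+g')/2$ and average over $v\in\{g,g'\}$. This gives
$$\frac{\Psi(g)+\Psi(g')}2-\Psi(w)\ge\frac{\|h(g)-h(g')\|^2}{8\Lambda}.$$
Applying Lemma A.1 to the cut $(\ell+\ell')/2$, we obtain
$$\widetilde\phi_i(x)\ge\frac{\widetilde\ell(x)+\widetilde\ell'(x)}2+\frac{\|h(g)-h(g')\|^2}{8\Lambda}.$$
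The claim follows from the assumption on $\ell'$. ∎

### A.2. Analysis of one phase

Let $\widetilde x$ minimize $\widetilde\Phi$ on $\mathcal X$, and put $D=\widetilde\Phi-\widetilde\Phi(\widetilde x)\ge0$.

**Lemma A.5.** *At every inner step, the quantity*
$$Y_t:=KD(q_t)-(K-1)D(x)-\langle G_t,u_t-\widetilde x\rangle+\frac\gamma2\|G_t\|^2$$
*has conditional expectation at most $4\nu$ given the past.*

*Proof.* All expectations in this proof are conditional on the past. Define $\ell_i=\mathrm{Cut}_i(q_t,\eta_i)$ for every $i$, whether or not it is computed. Let
$$\mathcal L=\sum_i\widetilde\ell_i,\qquad H=\sum_{i\notin W}\|h(g_i)-h(g_i')\|^2 .$$
The affine function $\mathcal L$ has slope $\sum_ig_i=\mathbb EG_t$.

*First moment.* Outside $W$, at most $M$ cuts are inexact at any given point. Therefore
$$\mathcal L(q_t)\ge\widetilde\Phi(q_t)-2\nu/K.$$

The stopping rule ensures that $\|q_t-y\|=\|u_t-z\|/K\le r/8$. For $i\notin W$ we have $\eta_i=b^2/\Lambda\le cr/64$. Lemma A.3, applied with centers $y$ and $x$, gives $\|h(g_i)\|,\|h(g_i')\|\le c$ for these $i$.

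Using Lemma A.4 outside $W$ and Lemma A.1 on $W$, we get
$$\mathcal L(x)\le\widetilde\Phi(x)-\frac H{4\Lambda}+\frac\nu K .$$
We also have $\mathcal L(\widetilde x)\le\widetilde\Phi(\widetilde x)$ and $u_t=Kq_t-(K-1)x$. Hence
$$\mathbb E\langle G_t,u_t-\widetilde x\rangle\ge KD(q_t)-(K-1)D(x)+\frac{(K-1)H}{4\Lambda}-3\nu.\tag{9}$$

*Second moment.* Write $g_j=\mathrm{clip}_b(g_j)+h(g_j)$, which splits $G_t$ into four terms. By Lemma A.2, both families of slopes, $(g_i)$ and $(g_i')$, satisfy the moment bound in (4).

At most $M$ of the vectors $h(g_i')$ are nonzero. Hölder's inequality gives
$$\Big\|\sum_{i\notin W}h(g_i')\Big\|^2\le M^{2-2/\alpha}=\frac MB\le\frac NB .$$

The clipped term has second moment at most $N\sum_i\min\{\|g_i\|,b\}^2\le Nb^{2-\alpha}=N/B$.

The term $N(h(g_j)-h(g_j'))\mathbf 1_{\{j\notin W\}}$ has second moment $NH$.

Finally, $|W|\le2M$ because $c/8\ge b$. The last term therefore has second moment at most
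$$\Big\|\sum_{i\in W}g_i\Big\|^2+\frac NB\sum_{i\in W}\|g_i\|^2\le(2M)^{2-2/\alpha}+\frac NB\le\frac{3N}B .$$

Together these bounds give $\mathbb E\|G_t\|^2\le20N/B+4NH$. By the choice of parameters,
$$\frac\gamma2\mathbb E\|G_t\|^2\le\frac58\nu+\frac H{8\nu K}\le\nu+\frac{(K-1)H}{4\Lambda}.$$
Combining this with (9) proves the lemma. ∎

**Lemma A.6.** *If the input of Algorithm 1 has expected error at most $16\nu$ for $\Phi$, then its output has expected error at most $8\nu$. The expected number of queries is $O(NK)$.*

*Proof.* Consider the potential $\mathcal P=AD(x)+\|z-\widetilde x\|^2$. A superscript $+$ marks values after a block.

Since $A\ge\gamma NK$ and $n\le N$, the update of $x$ is a convex combination. Hence
$$A^+D(x^+)\le AD(x)+\gamma\sum_{t\le n}\big(KD(q_t)-(K-1)D(x)\big).$$
Nonexpansiveness of the projection gives
$$\|u_{n+1}-\widetilde x\|^2\le\|z-\widetilde x\|^2-2\gamma\sum_{t\le n}\langle G_t,u_t-\widetilde x\rangle+\gamma^2\sum_{t\le n}\|G_t\|^2 .$$
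The midpoint update satisfies
$$\|z^+-\widetilde x\|^2=\tfrac12\|z-\widetilde x\|^2+\tfrac12\|u_{n+1}-\widetilde x\|^2-\tfrac14\|u_{n+1}-z\|^2 .$$
Combining the three displays,
$$\mathcal P^++\tfrac14\|u_{n+1}-z\|^2\le\mathcal P+\gamma\sum_{t\le n}Y_t .$$

Now sum over all blocks. The total number $T_\nu$ of inner steps is deterministic, so Lemma A.5 applies term by term. Initially $A=1/(16\nu)$, and $\mathbb ED(x)\le17\nu$ by Lemma A.1. Thus
$$\gamma T_\nu\,\mathbb ED(x^{\rm out})+\frac14\,\mathbb E\sum_{\rm blocks}\|u_{n+1}-z\|^2\le\frac{17}{16}+1+4\nu\gamma T_\nu.\tag{10}$$
Since $1\le\nu\gamma T_\nu\le2$, we obtain $\mathbb ED(x^{\rm out})\le7\nu$. By Lemma A.1, the expected error for $\Phi$ is at most $8\nu$.

*Number of blocks.* At most $T_\nu/N+1$ blocks end because of their length or the step budget. Every other block satisfies, by (7),
$$\|u_{n+1}-z\|^2>\frac{K^2r^2}{64}=\frac{c^\alpha}{64}\ge\frac1{64K}.$$
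The right side of (10) is at most $11$. The expected number of blocks is therefore $O(K)$.

*Cost of cuts.* For $i\notin W$ we have $1/(\Lambda\eta_i)=BM$. At a given point, only $M$ such components can need more than one query. Steps 1 and 2 therefore cost $O(N+BM^2)=O(N)$ per block. Likewise, the uniformly sampled cut costs $O(1+BM^2/N)=O(1)$ queries in expectation per inner step.

For $i\in W$, a cut costs $O(B|W|)$ queries. These cuts cost $O(|W|^2B^2/N)$ in expectation per inner step. By (4) and (7),
$$|W|\le2(8/c)^\alpha\le128M^{1-\alpha/2}.$$
Since $\alpha\ge1$, we have $4/\alpha-\alpha\le1+2/\alpha$. Hence
$$|W|^2B^2=O(M^{4/\alpha-\alpha})=O(M^{1+2/\alpha})=O(N).$$
Each inner step thus costs $O(1)$ queries in expectation, and the total is $O(NK)$. ∎

### A.3. Proof of Theorem 3.2

Run SGD for $4N$ steps. By (5), the expected error is at most $1/2$. Then run Algorithm 1 with $\nu=\frac1{32},\frac1{64},\dots$, and stop after the first phase with $8\nu\le1/\rho$.

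Lemma A.6 applies inductively, so the final expected error is at most $1/\rho$. By (6), a phase costs $O(N\nu^{-\theta}+N^\theta\nu^{-2})$ queries in expectation. The last phase has $\nu\ge1/(32\rho)$, and $\theta\ge2/3$. Summing the two geometric series gives (3). ∎

For Corollary 3.4, run this method with accuracy $\varepsilon/4$. Interrupt it after four times the bound on its expected cost. By two applications of Markov's inequality, it succeeds with probability at least $1/2$.

## B. Lower bounds

We use normalization (4), and $\mathcal X$ is the centered ball of radius $1/2$.

Our components are either differentiable, or continuous and piecewise affine with finitely many pieces. In the second case the oracle returns the gradient at $x+te_1+t^2e_2+\dots+t^de_d$ for sufficiently small $t>0$. This rule depends only on the function near $x$. It is additive over functions and selects a Clarke subgradient.

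### B.1. Hidden chains

Let $P_k$ set all coordinates of $w\in\mathbb R^J$ after the $k$-th to zero. For $\tau>0$, define the open sets
$$U_j=\{w:|w_l|<\tau\text{ for all }l\ge j\}.$$
We call $\psi_0,\dots,\psi_J:\mathbb R^J\to\mathbb R$ a *chain* if, for every $j\in[J]$ and $w\in U_j$,

$$\psi_l(w)=\psi_l(P_{j-1}w)\ \ (l<j),\qquad\psi_j(w)=\psi_j(P_jw),\qquad\psi_l(w)=0\ \ (l>j).\tag{11}$$

Let $V=(v_1,\dots,v_J)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Independently, let $I_1,\dots,I_J$ be i.i.d. uniform on $[N]$, and put $I_0=1$. Define
$$\phi_i(x)=\sum_{l:\,I_l=i}\psi_l(V^\top x).\tag{12}$$

**Lemma B.1.** *For sufficiently large $d$, the output of any algorithm that makes $T\le NJ/16$ queries to (12) satisfies $|\langle v_J,x^{\rm out}\rangle|<\tau$ with probability at least $2/3$.*

*Proof.* Fix the algorithm's random seed. We run it against a simulated oracle that keeps a counter $j$, initially $1$.

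On a query $(i,x)$, the oracle first increases $j$ by one if $j\le J$ and $i=I_j$. With the updated counter, it then answers according to the function
$$x\mapsto\sum_{l<j:\,I_l=i}\psi_l(P_{j-1}V^\top x).$$
Treat the output as one more query point. Let $\mathcal G$ be the event that every query point $x$ satisfies $V^\top x\in U_j$, where $j$ is the counter before that query and $U_{J+1}=\mathbb R^J$.

On $\mathcal G$, property (11) shows that the simulated and true functions agree near every query point. So the simulated and true runs coincide.

Consider any one query of the simulated run. The event that the counter equals $j$ before it, and the query point on that event, are determined by $(I_l)$ and $v_1,\dots,v_{j-1}$. Given these variables, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le\frac{(T+1)J}{(d-J)\tau^2}.$$
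This is at most $1/12$ for large $d$.

Call stage $j$ *short* if the counter leaves the value $j$ within $N/8$ queries of reaching it. Condition on $V$ and $I_1,\dots,I_{j-1}$. Until $I_j$ is hit, the queried indices follow a fixed sequence that does not depend on $I_j$. Hence each stage is short with probability at most $1/8$.

Completing all $J$ stages within $NJ/16$ queries requires at least $J/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

So with probability at least $2/3$, the event $\mathcal G$ holds and the final counter is at most $J$. The claim follows. ∎

### B.2. Proof of the lower bound in Theorem 3.1

Set $J=\lfloor(\rho/40)^2\rfloor$, $\delta=1/(8J^{3/2})$ and $\tau=\delta/10$. We split the Nemirovski–Yudin function
$$m(w)=\max_{l\in[J]}(w_l-l\delta)$$
into a chain in which at most two members vary near any point.

Let $\zeta$ be the odd function that is zero on $[0,\tau]$, is the identity on $[2\tau,\infty)$, and is affine in between. Apply it coordinatewise, and define
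$$\psi_0(w)=\tfrac15m(\zeta(w)),\qquad\psi_l(w)=\tfrac15\big(m(w)-m(\zeta(w))\big)\mathbf 1_{\{|m(w)+l\delta|<\delta/2\}}\quad(l\in[J]).$$

*The instance belongs to the class.* The map $\zeta$ changes only coordinates in $(-2\tau,2\tau)$. It keeps them in that interval and moves them by at most $\tau$.

If $m(w)\ne m(\zeta(w))$, the larger of the two maxima is attained at a changed coordinate $l$. This forces $|m(w)+l\delta|<3\tau<\delta/2$.

It follows that $\sum_{l=0}^J\psi_l=m/5$, which is convex. It also follows that, near any point, each $\psi_l$ with $l\ge1$ equals either $0$ or $(m-m\circ\zeta)/5$, and at most one of them is nonzero.

These functions are therefore continuous and piecewise affine. The function $\psi_0$ is $\frac25$-Lipschitz, and $(m-m\circ\zeta)/5$ is $\frac35$-Lipschitz. Hence $\sum_i\|\nabla\phi_i(x)\|\le1$ everywhere, which implies (4).

*The chain property.* Let $w\in U_j$. Coordinates after $j$ cannot attain the maximum, so $m(w)=m(P_jw)>-j\delta-\tau$. Also $\zeta(w)=\zeta(P_jw)=\zeta(P_{j-1}w)$. This proves (11) for $l=0$ and for $l\ge j$.

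Now let $1\le l<j$. If $\max_{k<j}(w_k-k\delta)\ge-j\delta+\tau$, then $m(w)=m(P_{j-1}w)$. Otherwise the indicator in $\psi_l$ vanishes at both $w$ and $P_{j-1}w$. In either case (11) holds.

*The gap.* At the feasible point $w=-\mathbf 1/(2\sqrt J)$ we have $m(w)\le-1/(2\sqrt J)$. If $|w_J|<\tau$, then $m(w)\ge-\tau-J\delta\ge-1/(4\sqrt J)$. The error at such a point is at least $1/(20\sqrt J)\ge2/\rho$.

By Lemma B.1, any algorithm with at most $NJ/16$ queries fails with probability at least $2/3$ on some realization of (12). Since $J=\Omega(\rho^2)$, the theorem follows. ∎

### B.3. Proof of Theorem 3.3

Put $R=L\Delta^2/\varepsilon$, with $R=\infty$ if smoothness is not required. After normalization, $L$-smoothness of $F_N$ means that $\Phi$ is $(R/\rho)$-smooth. Set
$$J=\Big\lfloor\min\Big\{\Big(\frac\rho{32}\Big)^\theta,\frac{\sqrt R}{16}\Big\}\Big\rfloor\ge1,\qquad a=\frac1{2\sqrt J},\qquad\tau=\frac a{6J},\qquad t_0=\frac a{2J},\qquad s=\frac{16\sqrt J}\rho .$$
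Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=s\min\{t_+/t_0,1\}$. With the convention $w_0=a$, define
$$\psi_0=0,\qquad\psi_l(w)=\chi(w_{l-1}-w_l-2\tau)\quad(l\in[J]).$$
Each $\psi_l$ is convex and depends only on $w_1,\dots,w_l$. For $w\in U_j$ and $l>j$, the argument of $\chi$ is negative, so $\psi_l(w)=0$. Thus these functions form a chain.

*The instance belongs to the class.* The difference matrix has operator norm at most $2$. If component $i$ receives $n_i$ of the functions $\psi_1,\dots,\psi_J$, then $\|\nabla\phi_i\|\le2s\sqrt{n_i}$. Therefore
$$\sum_i\|\nabla\phi_i(x)\|^\alpha\le(2s)^\alpha\sum_in_i=\Big(\frac{32J^{1/2+1/\alpha}}\rho\Big)^\alpha\le1 .$$
The smoothness constant of $\Phi$ is at most $4s/t_0=256J^2/\rho\le R/\rho$.

*The gap.* The minimum is zero, and it is attained at the feasible point $w=a\mathbf 1$. If $|w_J|<\tau$, the $J$ arguments of $\chi$ sum to $a-w_J-2J\tau\ge a/2=Jt_0$. By Jensen's inequality and monotonicity of $\chi$,
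$$\sum_l\psi_l(w)\ge J\chi(t_0)=\frac{sa}4=\frac2\rho .$$
By Lemma B.1, the complexity exceeds $NJ/16=\Omega(N\min\{\rho^\theta,\sqrt R\})$. ∎

**Remark B.2.** The bound $\Omega(N\rho^\theta)$ persists, for $\rho\ge64$, even if all Lipschitz constants are known to within a factor of two.

Build the instance above for $2\rho$, add $N$ coordinates $x_1',\dots,x_N'$, and replace $\phi_i$ by $\frac12\phi_i+\frac12(x_i'-0.4)_+$. At most one new hinge is active at any point of the ball of radius $1/2$, so (4) still holds. The new terms are known and nonnegative, and they vanish at the old minimizer. Every component now has Lipschitz constant between $1/2$ and $1$.
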